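# Exact Envy-Free Cake Cutting with Connected Pieces in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent protocols divide a cake completely and without envy using polynomially many queries, but they scatter each share over many pieces. On an interval, some scattering is unavoidable: Stromquist proved that no finite protocol guarantees connected envy-free shares to three or more agents.

We show that this obstruction disappears in two dimensions. Consider $n$ agents whose additive valuations on a square are positive on rectangles and zero on axis-parallel lines. We give a deterministic protocol with three properties:

- Its allocation is complete and exactly envy-free.
- Each share is connected and reaches a place on the boundary prescribed for its owner.
- It makes $O(n^{10}\log n)$ Robertson–Webb queries about rectangles, using Aziz's protocol for the interval as a subroutine.

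We also determine which restrictions on neighbours a protocol can respect, on either the interval or the square. Let a graph specify the pairs of agents whose shares may border each other. If some agent may border all the others, polynomially many queries suffice. Otherwise no finite protocol guarantees a complete envy-free division, even with randomisation and disconnected shares.

## 1 Introduction

A division of a resource is *envy-free* if no agent would exchange her share for another. In cake cutting the resource is divisible, values are additive, and a protocol learns them through the evaluation and cut queries of Robertson and Webb [13]. As is common, we take the agents to be *hungry*: they value every nondegenerate interval, or rectangle, positively.

Brams and Taylor [7] gave a finite protocol for complete envy-free division, and Aziz and Mackenzie [4] gave a bounded one. Ye and Bai [20] reduced the bound to a single exponential. Mackenzie and Suzuki [11] then obtained a polynomial expected bound, and Aziz [3] a deterministic bound of $O(n^6\log n)$. All these protocols produce disconnected shares. An envy-free division of an interval into $n$ intervals always exists [16], but for $n\ge3$ no finite protocol is guaranteed to find one [17].

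The protocol of Mackenzie and Suzuki creates envy margins that absorb the errors made when agents are compensated with cake. We ask whether such margins can also absorb a change in the *shape* of the shares. In the plane, scattered pieces can be joined by corridors of arbitrarily small value. Can a protocol build these corridors and remain exactly envy-free?

Small value is not enough. Agents with the same valuation must receive exactly equal shares, and finitely many queries cannot establish that two valuations are the same. A corridor, however thin, may therefore break a tie that the protocol needs.

**Our Contribution.** We answer the question positively. Call a finite union of axis-parallel rectangles a *plot* if its interior is connected. Each agent has a *home* on the boundary of the square. The homes are arbitrary distinct points other than the corners.

**Theorem 1 (Connected exact envy-free division).** *There is a deterministic protocol that, for every $n\ge2$ and every profile of $n$ hungry agents on the square whose measures vanish on axis-parallel lines, returns a complete, exactly envy-free allocation into plots using $O(n^{10}\log n)$ queries. Each plot contains all points of the square sufficiently close to its owner's home. One agent, named in advance, is the* hub*, and the plots of the other agents do not touch one another.*

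The proof is a reduction, so it can use any deterministic protocol for the unrestricted problem.

**Proposition 2 (Reduction to the interval).** *Suppose a deterministic protocol divides the interval completely and envy-freely among $n$ hungry agents with at most $Q(n)$ queries. Then an allocation as in Theorem 1 can be found with $O(n^4Q(n)+n^{10}\log n)$ queries.*

Our second result explains the role of the hub. Given a graph $\mathcal G$ on the agents, an allocation *respects* $\mathcal G$ if agents whose shares border each other are adjacent in $\mathcal G$. Envy-freeness is still required between all pairs.

**Theorem 3 (Prescribed neighbours).** *Let $\mathcal G$ be a graph on $n\ge2$ hungry agents, and let the cake be the interval or the square of Section 2.*

*(a) If some vertex is adjacent to all the others, a deterministic protocol finds a complete envy-free allocation respecting $\mathcal G$ with $O(n^{10}\log n)$ queries. On the square its shares are plots.*

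*(b) Otherwise, for every deterministic or randomised protocol, there is a profile on which it returns a complete envy-free allocation respecting $\mathcal G$ with probability zero. This holds with no bound on the number of queries, with disconnected shares allowed, and with continuous densities between $1/2$ and $3/2$.*

For example, one can keep $n-1$ of the agents apart from each other, but with four agents one cannot keep $1$ from $2$ and $3$ from $4$. When $\mathcal G$ is connected, the allocations in (b) always exist (Proposition 8.2), so the obstacle lies in finding them.

*Remark 1.1 (Limits of the guarantee).* The plots may contain very thin corridors; we promise no minimum width. Our protocol uses hungriness, and we make no claim for it without that assumption.

**Relation to earlier protocols.** From Mackenzie and Suzuki [11] we take whole-bundle repair. Bundles are reassigned, the subsidies of Halpern and Shah [8] are computed, and these are paid in cake, exactly for one agent and approximately for the rest. We cut the payments by the rounding method of Alon and Graur [2], with Aziz's weighted-median cuts [3]. Exchanges along cycles appear in [4, 20], and progress is counted by pairs of agents and bundles in [3, 12]. Discarding a pair once its slack is large follows Tardos [18].

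The new step is to use a failed change of shape as a source of progress. We redraw an envy-free allocation so that one agent in each group of tied agents sees no relative change within her group. If envy appears, it exposes two tiny rectangles that she values equally and another member of her group does not. These rectangles let us permanently reduce the number of ties.

**Scope and related guarantees.** Hill [9], Beck [5] and Webb [19] divide a disputed territory so that each surrounding country receives an adjacent connected region of proportional value. Theorem 1 is an envy-free counterpart for a square territory, with a polynomial query bound. Segal-Halevi, Nitzan, Hassidim and Aumann [15] obtain envy-free plots of bounded aspect ratio, using moving knives and leaving land unallocated. Bounded protocols for connected shares of an interval also discard cake [14]. We know of no earlier finite protocol for complete, exactly envy-free division of a planar cake into connected shares for general $n$.

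Jojić, Panina and Živaljević [10] prove existence theorems for necklace splitting with restricted neighbours. In networked fairness [6], a graph instead restricts which envy comparisons count. Theorem 3(b) develops the intuition behind the impossibility of exact division [13]: a single cut cannot be made exact for two different agents.

Section 2 gives the model. Section 3 states two local guarantees, and Section 4 combines them. Sections 5 and 6 construct the local procedures, Section 7 counts queries, and Section 8 proves the impossibility.

## 2 The query model

### 2.1 Cake, values and allocations

The cake is $\Omega=[0,1]^2$. A *rectangle* is closed, axis-parallel and of positive area, and a *piece* is a finite union of rectangles. Agent $i$ has a finite Borel measure $v_i$ that is zero on every axis-parallel line and positive on every rectangle. Since boundaries have no value, we call pieces disjoint when their interiors are disjoint, and we take closures of differences.

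We treat the interval $[0,1]$ at the same time. There, a rectangle means an interval of positive length, points have value zero, and all cuts count as vertical.

An *allocation* $X$ consists of disjoint pieces $X_1,\dots,X_n$, called *bundles*. The unallocated cake is its *residue*, and $X$ is *complete* if the residue is empty. The *margin* of $i$ over $j$ is
$$\Delta_{ij}(X)=v_i(X_i)-v_i(X_j).$$
The allocation is *envy-free* if all margins are nonnegative. Margins add when allocations of disjoint pieces are combined. Two bundles *border* each other if they share a boundary segment, or an endpoint in the case of the interval.

**Definition 2.1 (Admissible allocations).** Let agent $n$ be the hub. A complete allocation is *admissible* if no two of $X_1,\dots,X_{n-1}$ have a point in common. On the square we also require every bundle to be a plot containing all points of $\Omega$ sufficiently close to its owner's home.

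### 2.2 Queries and recorded values

**Definition 2.2 (Queries).** For a rectangle $R$, the query $\mathrm{Eval}_i(R)$ returns $v_i(R)$. For $0\le t\le v_i(R)$, a vertical query $\mathrm{Cut}_i(R,t)$ returns the unique coordinate at which the left part of $R$ has value $t$. A horizontal query does the same for the lower part.

Answers are exact, and calculation with them is free. A randomised protocol also reads a random tape independent of the valuations. Its decisions are jointly measurable in the tape and the answers.

*Recording* a rectangle means evaluating it for all $n$ agents. List the recorded rectangles of a piece and sweep each from left to right; an initial part of this sweep is a *prefix*. We use two operations, each costing $O(n)$ queries.

- Given feasible lower bounds for the agents, not all zero, the last of their marks gives the shortest prefix meeting every bound. It meets some positive bound with equality.
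- Given positive upper bounds and a side of a rectangle, the mark nearest that side gives a *thin strip* along it that meets every bound. The strip may be narrowed further without queries.

Our only external protocol is the following. Aziz [3, Theorem 1 and Appendix H] deterministically divides the interval, completely and envy-freely, into finite unions of intervals with $Q(n)=O(n^6\log n)$ queries, for all finite nonatomic measures.

**Lemma 2.3 (Unrestricted division).** *Assume the protocol in Proposition 2. A piece given by recorded rectangles can be divided completely and envy-freely with $O(Q(n))$ queries and at most $2Q(n)$ vertical cuts, each inside one rectangle.*

*Proof.* The sweep turns the piece into an interval with hungry nonatomic valuations. Each query about this interval costs $O(1)$ queries about rectangles. Run the protocol. At most $2Q(n)$ points occur in its queries and answers, and they divide the interval into elementary intervals.

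If the output splits an elementary interval, give that whole interval to the owner of its leftmost part. To see that envy-freeness survives, move a fraction $1-\delta$ of every agent's value of each elementary interval into its leftmost part. This hungry profile gives the same answers, so the original output is envy-free for it. Letting $\delta\to0$ gives the required inequalities for the modified output. ∎

## 3 Local guarantees

The protocol maintains a partial allocation whose purpose is to carry strict margins. Its bundles need not be connected. The procedure *Untie* reduces its number of ties, and the procedure *Redraw* makes a complete allocation admissible.

### 3.1 Ties and witnesses

**Definition 3.1 (Settled allocations).** In an envy-free allocation $W$, a *tie* is a pair of an agent $i$ and a bundle $W_j$ with $\Delta_{ij}(W)=0$, including the case $j=i$. The *tie graph* has an arc $i\to j$ for each tie with $j\ne i$. The allocation is *settled* if every arc lies on a directed cycle. The components of the tie graph are then strongly connected, and we call them *classes*.

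Margins between different classes are strictly positive. The empty allocation is settled, with $n^2$ ties and one class.

Let $\varepsilon=(\varepsilon_i)$ be positive tolerances. An *$\varepsilon$-witness* for $W$ consists of disjoint rectangles $E,F$ and agents $b,c$ in one class such that
$$v_c(E)=v_c(F),\qquad v_b(E)\ne v_b(F),\qquad v_i(E\cup F)\le\varepsilon_i\quad\text{for all }i.$$
The rectangles may overlap the bundles of $W$, and the disagreement may be arbitrarily small.

**Theorem 3.2 (Removing a tie).** *Let $W$ be settled, with known bundle values, and let $D$ be a rectangle in its residue. With $O(n)$ queries one can find tolerances $\varepsilon_i>0$, each less than half of every positive margin of agent $i$, with the following property.*

*Given any $\varepsilon$-witness, Untie returns a settled, incomplete allocation with $d\ge1$ fewer ties. Apart from evaluating the pieces $W_j\setminus(E\cup F)$, it uses $O(dn^3\log n)$ queries. Its bundles are formed from those of $W$, the rectangles $D,E,F$, and $O(dn^2\log n)$ vertical cuts.*

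### 3.2 Balanced changes of shape

**Definition 3.3 (Balanced redrawings).** Fix a partition of the agents into classes. A complete allocation $Y$ is an *$\varepsilon$-balanced redrawing* of a complete allocation $X$ if:

1. $X$ and $Y$ agree outside a piece $Z$ with $v_i(Z)\le\varepsilon_i$ for all $i$;
2. each class has a member $c$, its *leader*, for whom $v_c(Y_j)-v_c(X_j)$ is the same for all $j$ in that class.

A *banded partition* divides the square into horizontal bands, and each band by vertical cuts into *blocks*. The interval has one band.

**Theorem 3.4 (Redrawing).** *Let $X$ be a complete allocation whose bundles are nonempty unions of blocks in a banded partition with $K$ blocks. For any classes and positive tolerances $\varepsilon$, Redraw returns an admissible $\varepsilon$-balanced redrawing $Y$ using $O(n^2K)$ queries. It also returns a partition of the cake into $O(nK)$ recorded rectangles, each inside one bundle of $X$ and one bundle of $Y$.*

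## 4 Complete admissible allocations

Start with the empty allocation $W$. One *stage* has four steps.

1. Obtain the tolerances $\varepsilon$ of Theorem 3.2.
2. Divide the whole residue by Lemma 2.3. Add the result to $W$, giving a complete envy-free allocation $X$.
3. Apply Redraw to $X$, with the classes of $W$. If its output $Y$ is envy-free, return $Y$.
4. Otherwise extract an $\varepsilon$-witness, discard $X$ and $Y$, and replace $W$ by the output of Untie.

Every bundle of $X$ is nonempty, since $X$ is complete and envy-free. Thus Redraw applies. The next lemma justifies the last step.

**Lemma 4.1 (Envy supplies a witness).** *If $Y$ is not envy-free, an $\varepsilon$-witness for $W$ can be found with $O(nK)$ further queries.*

*Proof.* Suppose $b$ envies $j$ in $Y$. Then
$$0>\Delta_{bj}(Y)\ge\Delta_{bj}(X)-2\varepsilon_b\ge\Delta_{bj}(W)-2\varepsilon_b.$$
By the choice of $\varepsilon_b$, this forces $\Delta_{bj}(W)=0$. So $b$ and $j$ belong to one class. Let $c$ be its leader, and put
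$$f=(\mathbf 1_{Y_b}-\mathbf 1_{X_b})-(\mathbf 1_{Y_j}-\mathbf 1_{X_j}).$$
This function vanishes outside $Z$. On each rectangle returned by Redraw it is a constant integer of absolute value at most two. Balance and the envy-freeness of $X$ give
$$\int f\,dv_c=0,\qquad \int f\,dv_b=\Delta_{bj}(Y)-\Delta_{bj}(X)<0.$$

Make one list of the rectangles where $f>0$ and another of those where $f<0$, repeating each rectangle $|f|$ times. The lists have equal total value to $c$ and unequal total value to $b$.

Take the first rectangle of each list. If $c$ values one more, she cuts off a part of it equal in value to the other. Remove the resulting pair, keep any remainder in its list, and repeat. Each step exhausts an entry, and the lists run out together. This gives $O(nK)$ pairs of disjoint rectangles in $Z$, the two members of each pair being equal for $c$. Agent $b$ evaluates them. Her totals differ, so some pair is unequal for her. ∎

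**Theorem 4.2 (Completion).** *The protocol returns an admissible envy-free allocation within $n^2$ stages.*

*Proof.* The allocation $W$ stays settled and incomplete. It starts with $n^2$ ties, always has at least $n$, and loses at least one in every stage that does not return. A returned allocation is admissible by Theorem 3.4, and its envy-freeness is checked from recorded values. ∎

## 5 Removing a tie

Throughout this section, put
$$\tau=\frac1{16n^2},\qquad\gamma=\tau^2,\qquad\eta=\tau^4.$$
A *buffer* is a nonempty piece $B$ available for payments. Values relative to the current buffer are written $w_i=v_i/v_i(B)$.

### 5.1 Payments with buffer cake

The next lemma adapts the rounding of [2, 3] to make each payment exact for a chosen agent.

**Lemma 5.1 (Payments).** *From a recorded buffer one can cut up to $n+1$ disjoint payments in succession. Each request names an agent $a$ and an amount $t\in[0,1/(8n)]$, and may depend on earlier payments. Its piece $P$ satisfies*
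$$w_a(P)=t,\qquad |w_i(P)-t|\le\eta\quad\text{for all }i.$$
*At least half the buffer remains in every agent's valuation. Each payment uses $O(n^2\log n)$ queries and $O(n\log n)$ vertical cuts.*

*Proof.* Let $S$ be the unused buffer. Payments with the stated accuracy leave
$$w_i(S)\ge1-(n+1)\left(\frac1{8n}+\eta\right)\ge\frac12.$$
Before a request there have been at most $n$ payments, so $|w_i(S)-w_a(S)|\le2n\eta$. Hence $x=t/w_a(S)\le1/(4n)$ satisfies $|xw_i(S)-t|\le\eta/2$.

*The fractional plan.* Give every rectangle $e$ of $S$ the fraction $x_e=x$. We maintain $0\le x_e\le1$ and the $n$ equations
$$\sum_e x_ew_i(e)=xw_i(S).$$
Call $e$ *split* if $0<x_e<1$. While more than $n$ rectangles are split, their value vectors are linearly dependent. Move their fractions along a dependence until one reaches $0$ or $1$. This leaves at most $n$ split rectangles.

*Refinement.* Call $\sum_iw_i(e)$ the size of $e$. On each split rectangle, every agent marks her half-value point. Cut at a weighted median of the marks, with weights $w_i(e)$. Each side has at least half the value for agents holding at least half the weight. Thus each side has between a quarter and three quarters of the size. Both sides inherit the fraction.

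Alternate elimination and refinement, ending with elimination. Sizes start at most $n$, so after $O(\log n)$ repetitions there are at most $n$ split rectangles, each of size at most $\eta/(2n)$. A repetition uses at most $n$ cuts and $O(n^2)$ queries.

*The payment.* Take every rectangle with fraction one. From each split rectangle, let $a$ cut exactly the fraction $x_e$ of her value. The result is worth $t$ to her, and within $\eta/2$ of $xw_i(S)$ to every agent $i$. ∎

### 5.2 Repair to a settled allocation

A *state* is an allocation $X$ with a buffer $B$ in its residue. Bundles keep their identity when they grow or change hands, although we always index them by their current holders. Define the *gap*
$$g_{ij}=\max_kw_i(X_k)-w_i(X_j).$$
The pair of agent $i$ and bundle $X_j$ is *live* if $g_{ij}\le1$, and *dead* otherwise. The state is *valid* if $g_{ii}\le\tau$ for all $i$. It is *flat* if there are real numbers $p_j$ with
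$$|w_i(X_j)+p_j-w_i(X_k)-p_k|<\gamma\qquad\text{whenever }(i,j),(i,k)\text{ are live}.\tag{5.1}$$
Flatness does not depend on who holds the bundles.

Suppose we add payments with union $P\subseteq B$ to the bundles and choose a new buffer $B'\subseteq B\setminus P$. In the units of $v_i$, the gap of a dead pair still exceeds $v_i(B)-v_i(P)\ge v_i(B')$. Therefore *dead pairs stay dead*. In particular, an agent's favourite bundle afterwards belongs to a previously live pair.

**Lemma 5.2 (Settling).** *From a valid state with $\lambda$ live pairs, reassignments and payments produce a settled, incomplete allocation whose ties are all among those pairs. If it has $T$ ties, the procedure takes at most $2(\lambda-T)+1$ rounds. Each round uses $O(n^3\log n)$ queries and $O(n^2\log n)$ vertical cuts. If the initial state is not flat, then $T<\lambda$.*

*Proof.* We describe one round, starting from a valid state.

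*Credits.* Reassign the bundles to maximise $\sum_iw_i(X_i)$. This does not increase $\sum_ig_{ii}$, which is therefore at most $n\tau$. Give each ordered pair $i\to j$ the weight $w_i(X_j)-w_i(X_i)\le g_{ii}$. By optimality, no cycle has positive weight. As in [8], let $p_i$ be the largest weight of a simple path starting at $i$, allowing the empty path. Then $0\le p_i\le n\tau$, and all the *slacks*
$$s_{ij}=w_i(X_i)+p_i-w_i(X_j)-p_j$$
are nonnegative. Every pair $(i,i)$ is live. Let $L$ be the directed graph of the other live pairs.

Suppose all arcs of $L$ have slack below $\gamma$, but some arc $i\to j$ lies on no directed cycle. Add $\gamma$ to the credit of every vertex that can reach $i$ in $L$, including $i$. No arc of $L$ enters this set, so no live slack decreases. The set excludes $j$, so now $s_{ij}\ge\gamma$. Dead pairs have slack greater than $1-2n\tau-\gamma>0$. After this adjustment, if it is needed, one of the following cases holds.

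*Case 1: some arc of $L$ has slack at least $\gamma$.* By Lemma 5.1, pay the amount $p_j\le n\tau+\gamma\le1/(8n)$ to each bundle $X_j$. Take one further payment of amount $\gamma/2$ as the new buffer. In the old units, envy is at most $2\eta\le\tau(\gamma/2-\eta)$, so the new state is valid. The chosen arc has gap at least $\gamma-2\eta>\gamma/2+\eta$, so its pair is now dead.

*Case 2: every arc of $L$ has slack below $\gamma$ and lies on a directed cycle.* The credits satisfy (5.1), so this case occurs only in a flat state.

In each component of $L$, choose a spanning tree directed away from a root. Pay the root $r$ the amount $t_r=p_r+n\eta$. Process the tree arcs $i\to j$ from the root outwards. Writing $P_i$ for the payment already made to $X_i$, pay $X_j$ the amount
$$t_j=w_i(X_i\cup P_i)-w_i(X_j),$$
exactly for agent $i$. She then values the enlarged bundles $X_i'$ and $X_j'$ equally.

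These amounts are permitted. Put $u_j=t_j-p_j$. Along a tree arc,
$$u_j-u_i=s_{ij}+w_i(P_i)-t_i\in[-\eta,\gamma+\eta].$$
Induction from the root gives $0\le u_j\le n\eta+(n-1)(\gamma+\eta)\le n\gamma$. Thus $0\le t_j\le2n\tau=1/(8n)$. For every arc $i\to j$ of $L$ we also obtain
$$|w_i(X_i')-w_i(X_j')|\le\gamma+n\gamma+2\eta\le\tau/2.\tag{5.2}$$

Let $d_i$ be the largest value of $|v_i(X_i')-v_i(X_j')|$ over the pairs $(i,j)$ that were live at the start of the round. If all $d_i$ vanish, stop. Dead pairs still have positive gaps, so $X'$ is envy-free and its tie graph is $L$. It is therefore settled, and half the buffer remains unallocated.

Otherwise take the shortest prefix $B'$ of the unused buffer with $\tau v_i(B')\ge d_i$ for all $i$. It exists by (5.2), since half the buffer remains. The new state is valid. Previously live pairs have gaps at most $2\tau$ and remain live.

This new state is not flat. Indeed, suppose numbers $p_j$ satisfied (5.1). They would differ by less than $\gamma$ along each tree arc, and hence by less than $(n-1)\gamma$ within each component. In the new units, every arc $i\to j$ of $L$ would then satisfy $|w_i(X_i')-w_i(X_j')|<n\gamma<\tau$. But the choice of the shortest prefix makes this difference equal to $\tau$ on some arc.

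*Termination.* A state that is not flat leads to Case 1 and loses a live pair. In particular, every occurrence of Case 2 except the last is followed by Case 1. This proves the bound on rounds and the final assertion. A round makes at most $n+1$ payments and one prefix cut, which gives its cost. ∎

### 5.3 Use of a witness

*Proof of Theorem 3.2.* Let $\mu_i$ be the minimum of $v_i(\Omega)$ and the positive margins of agent $i$ in $W$. By vertical cuts, take disjoint rectangles $D_1,D_2$ and then $D_0$ from $D$ with
$$v_i(D_1),\,v_i(D_2)\le\frac{\mu_i}{10},\qquad v_i(D_0)\le\frac\tau2\min\{v_i(D_1),v_i(D_2)\}$$
for all $i$. Set $\varepsilon_i=v_i(D_0)/n<\mu_i/2$.

Let $E,F,b,c$ be a witness, and write $D_r'=D_r\setminus(E\cup F)$. Then
$$v_i(D_0')\ge(n-1)\varepsilon_i,\qquad v_i(D_0)\le\tau v_i(D_r')\quad(r=1,2).\tag{5.3}$$
All changes to bundles below, and all buffers, lie in $D_0\cup D_1\cup D_2\cup E\cup F$. This piece is worth less than $\mu_i/4$ to agent $i$. A pair that was not a tie of $W$ therefore has a gap greater than $\mu_i/2$ in the units of $v_i$, and is dead in both states that we construct.

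*Freeing the rectangles.* Remove $E\cup F$ from all bundles and use $D_1'$ as the buffer. Agent $i$ has envy at most $\varepsilon_i$, so the state is valid by (5.3). Lemma 5.2 gives a settled allocation $W'$ whose ties are among those of $W$. If it has fewer ties, return it.

Otherwise the same pairs of agents and bundles are tied. The classes are the sets of agents in the connected components of the bipartite graph formed by these pairs, so they too are unchanged. Let $C$ be the class containing $b$ and $c$, and let $k=|C|$.

*Equal additions for one agent.* Put $P_1=E$ and $P_2=F$. Agent $c$ cuts disjoint pieces $P_3,\dots,P_k$ from $D_0'$, each worth $v_c(E)$ to her. There is enough cake by (5.3). For $a\in C$, put
$$o_a=\max_lv_a(P_l)-\min_lv_a(P_l)\le v_a(D_0).$$
We have $o_c=0$ and $o_b>0$. Use as buffer the shortest prefix $B$ of $D_2'$ with $\tau v_a(B)\ge o_a$ for all $a\in C$. It exists by (5.3).

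Add one piece $P_l$ to each bundle held by $C$, in any order. For an agent $a\in C$, her previously tied bundles now differ by at most $o_a$. For an agent outside $C$, they are unchanged. The state is thus valid, and its live pairs are exactly the ties of $W'$. It remains to choose the order so that the state is not flat.

*Choosing the order.* Some $a^*\in C$ has $o_{a^*}=\tau v_{a^*}(B)$. Let $P,P'$ be her most and least valued additions, and put $\delta_a=w_a(P)-w_a(P')$. Then $\delta_c=0$ and $\delta_{a^*}=\tau$. On a simple directed path from $c$ to $a^*$ in the tie graph of $W'$, some arc $x\to y$ has $\delta_y-\delta_x\ge\tau/n$.

Take a simple directed cycle $\Gamma$ through this arc. The increments of $\delta$ around it sum to zero, so another arc $x'\to y'$ has $\delta_{y'}-\delta_{x'}<0$. Since $\Gamma$ is simple, $y'\ne y$. For an allocation $X$, define
$$\omega(X)=\sum_{i\to j\in\Gamma}\bigl(w_i(X_i)-w_i(X_j)\bigr)=\sum_{i\to j\in\Gamma}(w_j-w_i)(X_j).$$
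In a flat state $|\omega|<n\gamma$, because the numbers $p_j$ in (5.1) cancel around $\Gamma$.

Compare an order giving $P$ to $y$ and $P'$ to $y'$ with the order obtained by exchanging these two pieces. Their values of $\omega$ differ by
$$(\delta_y-\delta_x)-(\delta_{y'}-\delta_{x'})>\tau/n.$$
One of the two therefore has $|\omega|>\tau/(2n)>n\gamma$ and is not flat. Apply Lemma 5.2 to it and return the result, which has fewer ties.

If $d$ ties are lost, the one or two calls take at most $2d+2$ rounds in total. The other work uses $O(n^2)$ queries and $O(n)$ vertical cuts. This gives the stated costs. ∎

## 6 Redrawing an allocation

We first make an allocation admissible while changing very little value. The construction leaves a movable wall between the hub and each other agent. These walls then supply exact balance.

### 6.1 Corridors and movable walls

**Lemma 6.1 (Layout).** *Take a banded partition with $K\ge n$ blocks. Suppose $n-1$ blocks are designated as* gates *$G_1,\dots,G_{n-1}$ and every other block has an owner. Given positive tolerances $\zeta_i$, with $O(nK)$ queries one can construct:*

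- *a piece $Z_0$ with $v_i(Z_0)\le\zeta_i$ for all $i$;*
- *rectangles $G_j'\subseteq G_j$ with $G_j\setminus G_j'\subseteq Z_0$;*
- *an allocation of all cake outside the $G_j'$ that agrees with the given owners outside $Z_0$.*

*Split each $G_j'$ at any interior vertical wall, giving the left part to $j$ and the right part to the hub. The resulting allocation is admissible. It consists of $O(nK)$ rectangles, each inside one block.*

*Proof.* On the interval, give the hub a thin strip at both ends of every block, and let $G_j'$ be the rest of $G_j$. All the claims follow.

On the square, number the agents other than the hub in the anticlockwise order of their homes, starting from the bottom-left corner. Put $q=2n-2$. We draw parallel strands numbered $0,\dots,q$ that wind through all the bands. Strand $2j-1$ belongs to agent $j$, and the even strands belong to the hub.

*Frame, rows and columns.* Reserve a frame of width $\delta$ around the square, worth at most $\zeta_i/2$ to each agent. Choose $\delta$ less than a quarter of every side of every block, and less than a third of the distance from any home to a corner. Restrict the bands and blocks to the inner square.

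Divide each band into $q$ thin rows, a middle row and another $q$ thin rows. Number these $r=-q,\dots,q$. The numbers increase downwards in the lowest band, and the direction alternates from band to band. Consecutive bands thus meet along their rows $q$ or along their rows $-q$.

Divide each band also into columns $k=0,\dots,m$ from left to right, where $m$ depends on the band. The first $q+1$ and last $q+1$ columns form two thin *end zones*. Each zone is narrower than $\delta$, and its columns have the same horizontal coordinates in all bands. An owned block contains one wide column. A gate contains two, separated by its wall. Place $q$ thin columns between the wide columns of consecutive blocks, and between each end zone and the nearest wide column.

The thin rows and columns are obtained by subdividing $O(K)$ thin strips. With $O(nK)$ queries we make their total value at most $\zeta_i/2$. Together with the frame they form $Z_0$.

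*Levels.* Give each column $k$ with $q\le k\le m-q$ a *pitch* $\sigma_k\in\{0,\dots,q\}$. Set $\sigma_q=q$ and $\sigma_{m-q}=0$. A wide column owned by $j<n$ has pitch $2j-1$, and one owned by the hub has pitch $0$. The wide columns of $G_j$ have pitches $2j-1$ and $2j$, in that order. Interpolate monotonically across the thin columns, so that consecutive pitches differ by at most one.

The cell in column $k$ and row $r$ has *level*
$$\ell(k,r)=\begin{cases}\min\{k,\ r+q\},&k\le q,\\ \operatorname{median}\{r,\ \sigma_k,\ r+q\},&q\le k\le m-q,\\ \max\{k-m+q,\ r\},&k\ge m-q.\end{cases}$$
The formulas agree in columns $q$ and $m-q$. Strand $t$ is the union of the cells of level $t$. The cake outside $Z_0$ consists of the middle cells of the wide columns. Their levels equal their pitches, so they go to the intended agents.

```
row  4    4 4 4 4 | 4 | 4 4 4 4
row  3    3 3 3 3 | 3 | 3 3 3 3
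row  2    2 2 2 2 | 2 | 3 3 3 3
row  1    1 1 1 1 | 2 | 3 3 3 3
row  0    1 1 1 1 | 2 | 3 3 3 3
row -1    1 1 1 1 | 2 | 3 3 3 3
row -2    1 1 1 1 | 2 | 2 2 2 2
row -3    1 1 1 1 | 1 | 1 1 1 1
row -4    0 0 0 0 | 0 | 0 0 0 0
```

*Figure 1. Levels for three agents as the pitch passes from 1 to 3. All rows except row 0 are thin. Strand 1 fills almost all of the left block, and strand 3 almost all of the right block.*

*Each strand is connected.* Fix $t$ and a band. In a column with a pitch, the cells of level $t$ are consecutive. They include row $t-q$ if $\sigma_k\ge t$, and row $t$ if $\sigma_k\le t$. Two consecutive pitches are both at least $t$ or both at most $t$. Hence the cells of level $t$ in consecutive columns share an edge.

In the left end zone, level $t$ forms an L joining column $q$ to the cell $(t,q)$. In the right end zone, it forms an L joining column $m-q$ to the cell $(m-q+t,-q)$. Either L may degenerate to a straight run. The levels in rows $q$ and $-q$ are respectively
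$$\min\{k,q\}\qquad\text{and}\qquad\max\{k-m+q,0\}.$$
These depend only on horizontal position, so they match across the boundary between two bands. Each strand therefore has connected interior, and borders both the bottom and the top of the inner square.

The formulas also show that touching cells, including those meeting only at a corner, differ in level by at most one. Different odd strands thus have no common point.

*Roads to the homes.* Strand $2j-1$ meets the bottom of the inner square in column $2j-1$. Call the midpoint of this edge *port $j$*. The ports occur in increasing order from left to right, with horizontal coordinates below $2\delta$.

From port $j$, draw a path down to the concentric square at distance $j\delta/n$ from the outer boundary. Follow that square anticlockwise until opposite home $j$, then go straight out to the home. If $j'<j$, path $j'$ passes port $j$ on a ring further out, and it ends before path $j$ turns outwards. The paths are therefore disjoint. Thicken them to disjoint roads that avoid the hub's home and meet the inner square only on their own strands. Give road $j$ to agent $j$, and the rest of the frame to the hub.

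The roads cut the frame into $n-1$ connected regions. One borders the whole top of the inner square, and so joins all the even strands. Each other region lies between consecutive ports $j$ and $j+1$, and borders strand $2j$. The hub therefore receives a plot too, and the allocation is admissible.

*Walls.* The argument holds for every position of the walls. The two wide columns of $G_j$ have different levels exactly in the rows $2j-q\le r\le2j-1$. In those rows their levels are $2j-1$ and $2j$. These cells form the rectangle $G_j'$, and moving the wall changes nothing outside it.

*Size.* Consider a band with $h$ blocks. Its end zones need $O(q)$ rectangles. In each of the other $O(qh)$ columns, the cells whose level equals the pitch form one rectangle. A remaining cell in row $r$ has level $r$ if $\sigma_k<r$, and level $r+q$ if $\sigma_k>r+q$. Since the pitches are interpolated monotonically, these cells form $O(h)$ horizontal runs in each row. The band thus needs $O(qh)$ rectangles, even after cutting at block boundaries.

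The roads have $O(n)$ corners in total, so a grid with $O(n)$ lines describes the frame. Cutting its $O(n^2)$ cells at block boundaries adds $O(n)$ rectangles per block. The total is $O(nK)$. ∎

### 6.2 Exact balance within each class

*Proof of Theorem 3.4.* Let the hub lead her own class $C_0$, and choose the other leaders arbitrarily. Write $c(j)$ for the leader of agent $j$'s class.

*Room to adjust.* For each $j<n$, cut out a gate $G_j\subseteq X_j$ and a *gift* $H_j\subseteq X_n$ as new blocks, all disjoint, with
$$v_{c(j)}(H_j)=\beta_j>0,\qquad v_{c(j)}(G_j)=2\beta_j.$$
To do so, take two thin vertical strips and let the leader shorten one to obtain this ratio. The blocks can therefore be as small as we wish for every agent.

Choose these blocks first for the members of $C_0$ other than the hub, with total value at most $\varepsilon_i/3$ to each $i$. Let $\beta$ be the least of their numbers $\beta_j$, or $1$ if the hub is alone. Choose the remaining gates and gifts with total value at most $\varepsilon_i/3$ to each $i$, and at most $\beta/4$ to the hub.

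Make $j$ the owner of $H_j$, and keep the owners of the other blocks that are not gates. Apply Lemma 6.1 with tolerances ensuring
$$v_i(Z_0)\le\varepsilon_i/3\quad\text{for all }i,\qquad v_{c(j)}(Z_0)\le\beta_j/4\quad\text{for all }j<n.$$
For any positions of the walls, the resulting allocation $Y$ differs from $X$ only in the gates, the gifts and $Z_0$. This proves the first condition of Definition 3.3.

For $j<n$, the change $v_{c(j)}(Y_j)-v_{c(j)}(X_j)$ depends only on wall $j$. With that wall at the left end of $G_j'$, the bundle agrees with $(X_j\setminus G_j)\cup H_j$ outside $Z_0$, so the change is at most $-3\beta_j/4$. At the right end it agrees with $X_j\cup H_j$ outside $Z_0$, so the change is at least $3\beta_j/4$. Once all rectangles are recorded, one cut by $c(j)$ therefore realises any prescribed change in $[-\beta_j/2,\beta_j/2]$ at an interior wall.

*Setting the walls.* For every $j\notin C_0$, set the change to zero. This balances all classes other than $C_0$. If the hub is alone, we are done.

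Otherwise the union of the bundles of $C_0$ is now fixed, whatever the positions of the remaining walls. It differs from their union in $X$ only within $Z_0$ and the gates and gifts of agents outside $C_0$. Its change $\theta$ in the hub's value thus satisfies $|\theta|\le\beta/2$. For each $j\in C_0\setminus\{n\}$, set the change to $\theta/|C_0|$. The hub's own change is then also $\theta/|C_0|$, so this class is balanced.

Gates and gifts add $O(n)$ blocks, and $K\ge n$. Recording the $O(nK)$ rectangles costs $O(n^2K)$ queries and dominates the other work. ∎

## 7 Query cost

Corridors multiply the number of rectangles, but a failed stage keeps only two of them. The working description therefore grows additively.

*Proof of Proposition 2, Theorem 1 and Theorem 3(a).* Correctness follows from Theorem 4.2.

Maintain a grid whose cells describe $W$, extending every retained cut across the whole cake. Choose $D$ to be a cell of the residue. Each witness adds at most four horizontal and four vertical lines. All other retained cuts are vertical. At most $n^2$ ties are lost in total, so Theorem 3.2 bounds the number of these cuts by $O(n^4\log n)$ and the queries made by Untie by $O(n^5\log n)$.

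The grid thus always has $O(n^2)$ bands and $O(n^6\log n)$ cells. Record all cells at the start of each stage, and again after adding its witness. This costs $O(n^7\log n)$ queries per stage and supplies all the values required by Theorem 3.2.

Apply Lemma 2.3 to the cells of the residue. Each of its cuts divides only one block, so $X$ has a banded partition with
$$K=O\bigl(Q(n)+n^6\log n\bigr)$$
blocks. By Theorem 3.4 and Lemma 4.1, a stage costs $O(n^2K)$ queries outside Untie. There are at most $n^2$ stages, giving $O(n^4Q(n)+n^{10}\log n)$ in total.

This proves Proposition 2, and Aziz's bound gives Theorem 1. For Theorem 3(a), choose as hub a vertex adjacent to all the others. On either cake, an admissible allocation then respects $\mathcal G$. ∎

## 8 Prescribed neighbours without a hub

In Section 6, the last walls to move separate members of one class. Without a hub, the agents can be grouped so that the last cut needed by one group must disturb another.

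Suppose no vertex of $\mathcal G$ is adjacent to all the others. Its complement has no isolated vertex, and a minimal edge cover of the complement is a disjoint union of stars. This partitions the agents into *teams* of size at least two. Each team has a *centre* that is adjacent in $\mathcal G$ to none of its other members.

Let $e_1,e_2,\dots$ list the monomials $x^ay^b$, or $x^a$ on the interval. Give all members of a team $C$ the measure $v_C$ with density
$$1+\sum_{k\ge1}2^{-k-1}\xi_{C,k}\,e_k,$$
where the $\xi_{C,k}$ are independent and uniform in $(-1,1)$. These densities are continuous and lie between $1/2$ and $3/2$.

### 8.1 Answers without coincidences

Fix a deterministic protocol. We may assume that it evaluates a rectangle for an agent before asking her to cut it, and omits cuts whose target is zero or the whole value. We may also assume that it records all rectangles of its output before returning.

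Each query *reveals* a rectangle and its value to one team: either the rectangle evaluated or the part cut off. Call the query *new* if the indicator of this rectangle is outside the linear span of the indicators revealed earlier for that team. Functions are identified when they agree almost everywhere.

**Lemma 8.1 (New answers).** *With probability one, every new evaluation returns a value outside the rational span of the previously revealed values. Also, with probability one, every new cut returns a coordinate different from all coordinates of previously revealed rectangles.*

*Proof.* Fix an integer $M$ and all coefficients with $k>M$. The remaining coefficient vector $\xi$ is uniform in an open cube. For a finite history $h$, let $I_h$ be the set of vectors producing it. Cuts are unique, so $I_h$ is defined by the equations stating that each revealed rectangle has its revealed value. Thus $I_h$ is the intersection of the cube with an affine subspace.

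Let $\varphi(\xi)$ be the next answer. Call the query *varying* if $\varphi$ is not constant on $I_h$.

*Varying answers have nonzero derivative.* For an evaluation, $\varphi$ is affine, so this is immediate. For a cut with target $t$, let $R_x$ be the part cut off at coordinate $x$. Its value is affine in $\xi$ and continuously differentiable in $(x,\xi)$, with positive derivative in $x$. By the implicit function theorem, $\varphi$ is continuously differentiable.

Suppose its derivative along $I_h$ vanishes at $\xi_0$, and put $x_0=\varphi(\xi_0)$. Then the affine function $\xi\mapsto v_C(R_{x_0})$ has zero derivative along $I_h$, so it equals $t$ throughout $I_h$. Hence $\varphi$ is constant. A varying answer therefore has nonzero derivative everywhere on $I_h$.

*Exceptional answers have probability zero.* Call a varying query *exceptional* if its answer belongs to the set excluded in the lemma. That set is countable and determined by the history. We claim that, for every $d$ and $h$, the vectors for which one of the next $d$ queries is exceptional form a null set in $I_h$. Here we use Lebesgue measure in the dimension of $I_h$. In dimension zero no query varies, and the set is empty.

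We use induction on $d$, the case $d=0$ being trivial. If the next query does not vary, it leaves $I_h$ unchanged and the induction hypothesis applies. If it varies, $\varphi$ is locally a coordinate on $I_h$, so the preimage of a countable set is null. Its level sets are the sets $I_{h'}$ for the extended histories $h'$. On each of these, the vectors with an exception among the following $d-1$ queries are null by induction. Fubini's theorem in these local coordinates proves the claim.

Average over the fixed coefficients and take the union over $d$ and $M$. Almost surely, no query is exceptional for any $M$.

*New queries vary for large $M$.* Polynomials are dense in $L^2$. Therefore the map $f\mapsto(\int fe_k)_{k\le M}$ is injective on the span of any finitely many indicators once $M$ is large enough. For a new query revealing $R$, it follows that $v_C(R)$ is not constant on $I_h$ for such $M$. A constant answer would make this value constant, so the query varies. ∎

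### 8.2 The last cut

*Proof of Theorem 3(b).* Suppose the conclusions of Lemma 8.1 hold and the protocol returns a complete envy-free allocation $X$ respecting $\mathcal G$. Every bundle is nonempty. For a team $C$ with centre $z$, put
$$f_C=\sum_{j\in C\setminus\{z\}}(\mathbf 1_{X_z}-\mathbf 1_{X_j}).$$
This function equals $|C|-1$ on the centre's bundle, $-1$ on the other bundles of $C$, and $0$ elsewhere. The members of $C$ have the same valuation and do not envy each other, so $\int f_C\,dv_C=0$.

At the end, $f_C$ lies in the span of the indicators revealed for $C$. Let $t_C$ be the first query after which this holds, and let $R$ be the rectangle it reveals. That query is new, and $f_C$ is a nonzero multiple of $\mathbf 1_R$ plus a combination of earlier indicators. All these are integer-valued step functions, so the coefficients can be chosen rational. Integrating shows that $v_C(R)$ lies in the rational span of earlier values. By Lemma 8.1, query $t_C$ must be a cut, and no earlier rectangle has a side on its cutting line. Hence $f_C$ jumps across the cut.

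Choose the team $C$ for which $t_C$ is latest. Along a short segment of its cut, or at the cut point on the interval, two bordering bundles have different values of $f_C$. They cannot both lie outside $C$. They cannot both belong to $C$ either, since one would be the centre's and $X$ respects $\mathcal G$. So one belongs to $C$ and the other to a different team $C'$.

Now $f_{C'}$ is zero on one side of this segment and nonzero on the other. But $t_{C'}<t_C$, so $f_{C'}$ is a combination of indicators of rectangles with no side on the cutting line. This is a contradiction.

Every deterministic protocol therefore succeeds with probability zero on the random profile. For a randomised protocol, apply this conclusion to each fixed tape. By Fubini's theorem, its success probability is zero for almost every profile. ∎

The impossibility does not come from a lack of envy-free allocations.

**Proposition 8.2 (Existence).** *If $\mathcal G$ is connected, every profile on either cake has a complete envy-free allocation respecting $\mathcal G$, with possibly disconnected shares.*

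*Proof.* It suffices to treat the interval, since on the square we can use vertical strips. By Alon's theorem [1], for finitely many nonatomic measures and any $N$, a finite union of intervals $S$ can be divided into $N$ finite unions, each having a $1/N$ share of every measure of $S$. If $S$ has $r$ components, at most $2r$ of these parts contain an endpoint of $S$. Given a rational $t\in(0,1)$, choose $N$ with $tN$ an integer and $tN\le N-2r$. Then $tN$ of the other parts form a piece in the interior of $S$ worth exactly a fraction $t$ of $S$ to everyone.

Root a spanning tree of $\mathcal G$ and give the root the whole cake. Working down the tree, each agent passes to each child in turn a piece from the interior of her current holding. If the child's subtree has $k$ vertices, this piece is worth a fraction $k/n$ of the cake to everyone. Borders arise only between parents and children, and every agent values every final bundle at $1/n$ of the cake. ∎

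## 9 Further questions

The exponent in Theorem 1 is unlikely to be optimal. Our protocol divides the residue afresh in every stage and evaluates every part of every corridor for all agents. Does connected division of the square need asymptotically more queries than unrestricted division of the interval? It also remains to remove the hungry-agent assumption, and to determine which stronger conditions on the shapes of the plots admit a finite exact protocol.
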